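\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathtools,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{\bf On optimal monotone contention resolution for hypergraph matchings, with a monotone scheme for $k$-column sparse packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

A contention resolution scheme turns an independently sampled set into a feasible one. If the scheme is monotone, its guarantee carries over to submodular objectives. For matchings in hypergraphs whose hyperedges have at most $k$ vertices, Sergeev \cite{Sergeev} gave a monotone $\bigl(b,\frac{1-\eu^{-bk}}{bk}\bigr)$-balanced scheme. We improve this bound for every $k\ge3$ and every $b\in(0,1]$. For $bk\ge22$, our monotone scheme is $\bigl(b,\frac{1-\eu^{-b\rho}}{b\rho}\bigr)$-balanced, where $\rho=k-1+\frac1k$ in general and $\rho=k-1$ for $k$-partite hypergraphs. Whenever $k-1$ is a prime power, both values are exactly optimal, even among non-monotone schemes. We also show that the earlier bound is the limit of all random mixtures of deterministic monotone schemes. For the natural LP relaxation of $k$-column sparse packing integer programs, we raise the balancedness $\frac1{4k+o(k)}$ of \cite{Sergeev} to the asymptotically optimal $\frac1{2k+2\ln k+O(1)}$, again with a monotone scheme.

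\tableofcontents

\section{Introduction}

\subsection{Contention resolution schemes and correlation gap}

Let $\mathcal F$ be a down-closed family of subsets of a finite set $E$, and let the polytope $P\subseteq[0,1]^E$ be a relaxation of $\mathcal F$. A natural first step in rounding $x\in P$ is to form the random set $R(x)$, which contains each $e$ independently with probability $x_e$. Chekuri, Vondr\'ak, and Zenklusen \cite{CVZ} formalized the task of making this set feasible.

\begin{defn}[CRS, \cite{CVZ}]
A contention resolution scheme (CRS) $\pi$ takes $x\in bP$ and $A\subseteq\supp(x)$ and outputs a random set $\pi_x(A)\subseteq A$ belonging to $\mathcal F$. It is \emph{$(b,c)$-balanced} if $\Pr[e\in\pi_x(R(x))]\ge cx_e$ for all $x\in bP$ and $e\in E$; for $b=1$ we say \emph{$c$-balanced}. It is \emph{monotone} if
\[
\Pr[e\in\pi_x(A)]\ge\Pr[e\in\pi_x(B)]\quad\text{whenever } e\in A\subseteq B\subseteq\supp(x).
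\]
\end{defn}

Monotonicity is the hypothesis of the rounding theorem of \cite{CVZ}. For any non-negative submodular function $f$, that theorem turns a monotone $(b,c)$-balanced CRS into a random feasible set of expected value at least $c\cdot\E[f(R(x))]$.

The \emph{correlation gap} of $P$ is the infimum, over $x\in P$ and $v\ge0$ with $v^\top x>0$, of the expected maximum $v$-weight of a feasible subset of $R(x)$ divided by $v^\top x$. A $c$-balanced CRS shows that the correlation gap is at least $c$. In general, monotone schemes need not attain the correlation gap.

Most bounds below are expressed through the decreasing function
\[
\gamma(t)\coloneqq\frac{1-\eu^{-t}}t=\int_0^1\eu^{-tu}\,du .
\]

\subsection{Hypergraph matching problem}

Let $H=(V,E)$ be a hypergraph of rank at most $k$, that is, $1\le|e|\le k$ for all $e\in E$. Parallel hyperedges are allowed. We call $H$ \emph{$k$-partite} if $V$ splits into $k$ parts so that no hyperedge has two vertices in one part. The feasible sets are the matchings, and the relaxation is
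\[
P(H)\coloneqq\Bigl\{x\in\mathbb R_{\ge0}^E\Bigm|\sum_{e\ni v}x_e\le1\ \ \forall v\in V\Bigr\}.
\]
Its integrality gap is at most $k-1+\frac1k$, and at most $k-1$ in the $k$-partite case. Both bounds are attained when a projective plane of order $k-1$ exists \cite{FKS,CL}.

For graphs, Guruganesh and Lee \cite{GL} showed that the correlation gap is at least $\gamma(2)$. Bruggmann and Zenklusen \cite{BZ} reached and then exceeded this value with monotone schemes, and they found an optimal monotone scheme for bipartite graphs.

For general $k$, the rounding algorithm of Brubach et al.\ \cite{BSSX} yields a $\gamma(k)$-balanced CRS. Sergeev \cite[Theorem 3.2]{Sergeev} obtained a \emph{monotone} $(b,\gamma(bk))$-balanced CRS and predicted that it is not optimal. He also observed that the direct extension of the bipartite scheme of \cite{BZ} to $k$-partite hypergraphs is infeasible.

Later work has concentrated on online models. Ma, MacRury, and Zhang \cite{MMZ} gave a random-order scheme whose guarantee strictly exceeds $\gamma(k)$. MacRury, Nuti, and Vondr\'ak \cite{MNV} extended the guarantee $\gamma(k)$ to $k$-matchoids in random order. To our knowledge, $\gamma(bk)$ has remained the best bound proved for a monotone scheme for every $k\ge3$.

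\subsection{\texorpdfstring{$k$}{k}-column sparse packing integer problem}

An instance of $k$-CS-PIP is given by a matrix $a\in[0,1]^{m\times n}$ with at most $k$ non-zero entries per column. A set $S\subseteq[n]$ is feasible if $\sum_{j\in S}a_{ij}\le1$ for every row $i$. The natural relaxation is $\{x\in[0,1]^n\mid ax\le1\}$.

For this relaxation, Bansal et al.\ \cite{BKNS} obtained balancedness $\frac1{8k}$ and showed that the integrality gap is at least $2k-1$. Brubach et al.\ \cite{BSSX} obtained $1/(2k+O(k^{0.8}\operatorname{polylog}k))$ for a strengthened relaxation. Sergeev \cite[Theorem 5.1]{Sergeev} adapted their method to get $\frac1{4k+o(k)}$ for the natural one, with a scheme that he expects to be non-monotone.

\subsection{Our results}

Section \ref{sec:scheme} contains the main result, Theorem \ref{thm:main}. For $bk\ge22$, it gives a monotone CRS of balancedness $\gamma(b(k-1+\frac1k))$, which improves to $\gamma(b(k-1))$ for $k$-partite hypergraphs. For all other $k\ge3$ and $b$, it still gives a strict improvement over $\gamma(bk)$.

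Section \ref{sec:upper} shows that the first two bounds are optimal whenever a projective plane of order $k-1$ exists. For these $k\ge22$, this determines the worst-case correlation gap and shows that a monotone scheme attains it. That section also explains why a new kind of scheme is needed: no mixture of deterministic monotone schemes beats $\gamma(bk)$ (Theorem \ref{thm:barrier}).

Our scheme starts from the Poisson sampling and random clocks of \cite{BZ,Sergeev} and makes two changes. First, groups of pairwise disjoint hyperedges share a clock, so that a common neighbor competes only once against the whole group. Second, hyperedges with heavy neighborhoods get slightly faster clocks. A counting inequality that is tight for projective planes (Lemma \ref{lem:count}) shows that the first change pays for the second.

Several ingredients come from earlier work. Giving one random priority to each class of a proper coloring is the idea behind the bound of K\"orner, Pilotto, and Simonyi \cite{KPS} on the fractional chromatic number by the local chromatic number; see also \cite{KP} for fractional coloring with local demands. Creating repeated colors in a sparse neighborhood by random coloring and uncoloring is a technique of Molloy and Reed \cite{MR}. Clocks of unequal speeds were used for hypergraph matching in \cite{AAZ}.

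Section \ref{sec:kcs} is independent of the rest. It gives a monotone $\frac1{2k+2\ln k+O(1)}$-balanced CRS for the natural relaxation of $k$-CS-PIP. The appendix collects the probabilistic facts and numerical estimates used in the proofs.

\subsection{Notation}

\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$, and $z(F)=\sum_{f\in F}z_f$. Euler's number is $\eu$.
\item For a hyperedge $e$, the set $N(e)$ consists of all hyperedges meeting $e$. In particular, $e\in N(e)$.
\item Sums over $f,g\in F$ run over ordered pairs and include $f=g$. Sums over vertices $v\ne w$ also run over ordered pairs.
\end{itemize}

\section{Hypergraph matching problem}\label{sec:hg}

\subsection{Contention resolution scheme}\label{sec:scheme}

\begin{thm}\label{thm:main}
Let $k\ge3$, let $b\in(0,1]$, and let $H$ have rank at most $k$. In each of the following cases, $P(H)$ has a monotone $\bigl(b,\frac{1-\eu^{-b\rho}}{b\rho}\bigr)$-balanced CRS that runs in expected polynomial time:
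\begin{enumerate}
\item $\rho=k-1+\frac1k$, if $bk\ge22$;
\item $\rho=k-1$, if $bk\ge22$ and $H$ is $k$-partite;
\item $\rho=k-\min\bigl\{1-\frac1k,\frac k{1200},\frac{bk^2}{1200}\bigr\}$, with no further assumption.
\end{enumerate}
\end{thm}

\begin{proof}
We first fix the parameters. Let
\[
(h,m_0)\coloneqq\begin{cases}(k-2,\,2-\frac1k)&\text{in cases 1, 3},\\(k-3,\,2)&\text{in case 2},\end{cases}
\qquad
\eps\coloneqq\begin{cases}\frac1h&\text{in cases 1, 2},\\ \min\{\frac1h,\frac1{500},\frac{bk}{500}\}&\text{in case 3},\end{cases}
\]
and put
\[
r\coloneqq\frac{k+\eps m_0}{1+\eps},\qquad q\coloneqq\max\{2,\lceil bk\rceil\}.
\]
Then
\begin{equation}\label{eq:param}
\eps h\le1,\qquad k-r=\eps(r-m_0),\qquad \frac kr\le1+\eps .
\end{equation}
If $\eps=\frac1h$, substitution gives $r=k-1+\frac1k$ in cases 1 and 3, and $r=k-1$ in case 2. Otherwise $\eps=\min\{1,bk\}/500$, and $k-m_0=\frac{(k-1)^2}k\ge\frac{4k}9$ gives
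\[
k-r=\frac{\eps(k-m_0)}{1+\eps}\ge\frac{k\min\{1,bk\}}{1200}.
\]
So $r\le\rho$ in all cases, and it suffices to prove balancedness $\gamma(br)$.

Given $x\in bP(H)$, let $z\coloneqq x/b\in P(H)$. For each hyperedge $e$, define
\[
D_e\coloneqq z(N(e)),\qquad
M_e\coloneqq\sum_{\substack{f,g\in N(e)\\f\cap g=\emptyset}}z_fz_g,\qquad
\lambda_e\coloneqq\max\Bigl\{1,\frac{D_e}r+\eps\Bigr\}.
\]
The speeds $\lambda_e$ do not depend on the set handed to the scheme. Since $D_e\le k$, they lie in $[1,1+2\eps]$. Our scheme $\pi$ is Algorithm \ref{alg:hg}. It works with copies of hyperedges, and two distinct copies \emph{conflict} if their hyperedges intersect. In particular, any two copies of the same hyperedge conflict.

\begin{algorithm}[ht]
\caption{Monotone CRS for $P(H)$. All random draws are independent.}\label{alg:hg}
\KwIn{A point $x\in bP(H)$ and a set $R\subseteq\supp(x)$.}
\KwOut{A matching $\pi_x(R)\subseteq R$.}
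For each $e\in R$, create $n_e$ copies of $e$, where $\Pr[n_e=j]=\eu^{-x_e}x_e^{j-1}/j!$ for $j\ge1$ and $\Pr[n_e=0]=1-\gamma(x_e)$\;
Give each copy a uniform \emph{color} in $[q]$ and a uniform \emph{label} in $[0,1]$. Call a copy \emph{safe} if no conflicting copy has the same color and a smaller label\;
Partition the copies into \emph{groups}: the safe copies of each color form one group, and every other copy forms a group by itself\;
For each group $G$, draw $U_G$ uniformly from $[0,1]$. A copy of $e$ in $G$ gets the \emph{time} $U_G/\lambda_e$\;
A copy \emph{wins} if its time is smaller than the time of every conflicting copy. Return the hyperedges that have a winning copy\;
\end{algorithm}

\emph{Correctness.} Two conflicting copies cannot both win, so the output is a matching. Since $\E[n_e]=1$ for $e\in R$, the expected running time is polynomial.

\emph{Monotonicity.} Condition on the set $\mathcal C$ of copies with their colors and labels. Let $a\in\mathcal C$ be a copy of $e$, and let $\mathcal N$ be the set of copies conflicting with $a$. No group contains two conflicting copies, so the group of $a$ is disjoint from $\mathcal N$. Suppose that this group draws the value $u$. For $f\in N(e)$, put
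\[
p_f\coloneqq(1-u\lambda_f/\lambda_e)^+,
\]
and write $p_c\coloneqq p_f$ for each copy $c$ of $f$. Then $a$ wins with probability
\begin{equation}\label{eq:Q}
Q_u(a,\mathcal C)\coloneqq\prod_{G\colon G\cap\mathcal N\ne\emptyset}\ \min_{c\in G\cap\mathcal N}p_c .
\end{equation}
At most one copy of $e$ wins, and therefore
\begin{equation}\label{eq:marginal}
\Pr[e\in\pi_x(R)]=\E\Bigl[\sum_{a\in\mathcal C\text{ a copy of }e}\int_0^1Q_u(a,\mathcal C)\,du\Bigr].
\end{equation}

Now let $e\in A\subseteq B\subseteq\supp(x)$. Use the same copies, colors, and labels for the hyperedges of $A$ in both runs, so that $\mathcal C_A\subseteq\mathcal C_B$. A copy in $\mathcal C_A$ that is safe in $\mathcal C_B$ is also safe in $\mathcal C_A$. Hence the partition of $\mathcal C_B$ arises from that of $\mathcal C_A$ by splitting groups and then inserting new copies. As all $p_c$ lie in $[0,1]$, neither operation increases the product \eqref{eq:Q}. Thus $Q_u(a,\mathcal C_A)\ge Q_u(a,\mathcal C_B)$, and monotonicity follows from \eqref{eq:marginal}.

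\emph{Balancedness.} Define
\[
\kappa\coloneqq0.157\cdot\frac{b(q-1)}{q^2},\qquad
\psi(u)\coloneqq\bigl((1-(1+2\eps)u)^+\bigr)^2 .
\]
We combine three estimates, proved in Lemmas \ref{lem:speeds}, \ref{lem:gain}, and \ref{lem:num}, respectively. For every $e\in\supp(x)$,
\begin{gather}
\sum_{f\in N(e)}z_f\lambda_f\le r\lambda_e+\frac{2\eps}rM_e,\label{eq:speeds}\\
\frac{\Pr[e\in\pi_x(R(x))]}{x_e}\ge\int_0^1\exp\biggl(-\frac{bu}{\lambda_e}\Bigl(\sum_{f\in N(e)}z_f\lambda_f-\kappa M_e\psi(u)\Bigr)\biggr)du,\label{eq:gain}\\
\int_0^1u\,\eu^{-bru}\bigl(\kappa r\psi(u)-2\eps\bigr)\,du\ge0.\label{eq:num}
\end{gather}
Substituting \eqref{eq:speeds} into \eqref{eq:gain}, and then using $\eu^t\ge1+t$ and \eqref{eq:num}, we obtain
\begin{align*}
\frac{\Pr[e\in\pi_x(R(x))]}{x_e}
&\ge\int_0^1\eu^{-bru}\exp\Bigl(\frac{bM_e}{r\lambda_e}\,u\bigl(\kappa r\psi(u)-2\eps\bigr)\Bigr)du\\
&\ge\gamma(br)+\frac{bM_e}{r\lambda_e}\int_0^1u\,\eu^{-bru}\bigl(\kappa r\psi(u)-2\eps\bigr)\,du\ \ge\ \gamma(br).\qedhere
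\end{align*}
\end{proof}

The lemmas below keep the notation of this proof. The first says that a heavy family of hyperedges contains many disjoint pairs or many pairs that share more than one vertex.

\begin{lem}[Counting intersections]\label{lem:count}
For $F\subseteq E$, let
\[
m\coloneqq z(F),\qquad
M\coloneqq\sum_{\substack{f,g\in F\\f\cap g=\emptyset}}z_fz_g,\qquad
\Delta\coloneqq\sum_{f,g\in F}z_fz_g\,(|f\cap g|-1)^+ .
\]
Then $h\Delta+2M\ge m(m-m_0)$.
\end{lem}

\begin{proof}
Let $\ell_v\in[0,1]$ be the total $z$-value of the hyperedges of $F$ containing $v$, and let $\ell_{vw}$ be that of the hyperedges of $F$ containing both $v$ and $w$. Put $S\coloneqq\sum_v\ell_v^2$. Double counting gives
\begin{equation}\label{eq:S}
S=\sum_{f,g\in F}z_fz_g|f\cap g|=m^2-M+\Delta,\qquad S\le\sum_v\ell_v\le km .
\end{equation}
If $S\le m$, then $M\ge m^2-m\ge m(m-m_0)$ and we are done. So assume $S>m$, which implies $m>0$.

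Since $j(j-1)\le k(j-1)^+$ for integers $0\le j\le k$, we have
\[
\sum_{v\ne w}\ell_{vw}^2=\sum_{f,g\in F}z_fz_g|f\cap g|\,(|f\cap g|-1)\le k\Delta .
\]
Moreover, $\sum_{f\in F}z_f\sum_{v\in f}\ell_v=S$, so the Cauchy--Schwarz inequality gives
\[
\sum_{v\ne w}\ell_{vw}\ell_v\ell_w=\sum_{f\in F}z_f\Bigl(\sum_{v\in f}\ell_v\Bigr)^2-\sum_v\ell_v^3\ge\frac{S^2}m-\sum_v\ell_v^3 .
\]
For $t>0$, sum the inequality $\ell_{vw}^2\ge2t\ell_{vw}\ell_v\ell_w-t^2\ell_v^2\ell_w^2$ over the pairs $v\ne w$ with $\ell_{vw}>0$. This yields
\begin{equation}\label{eq:square}
k\Delta\ge2t\Bigl(\frac{S^2}m-\sum_v\ell_v^3\Bigr)-t^2K,
\qquad\text{where } K\coloneqq\sum_{v\ne w\colon\ell_{vw}>0}\ell_v^2\ell_w^2 .
\end{equation}

In cases 1 and 3, take $t=m/S<1$ and use $K\le S^2-\sum_v\ell_v^4$. The function $\ell\mapsto2t\ell-t^2\ell^2$ increases on $[0,1]$, so
\begin{align*}
k\Delta&\ge2S-m^2-\sum_v\ell_v^2\,(2t\ell_v-t^2\ell_v^2)\ge2S-m^2-(2t-t^2)S\\
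&=2S-m^2-2m+\frac{m^2}S\ge2S-m^2-\Bigl(2-\frac1k\Bigr)m,
\end{align*}
where the last step uses $S\le km$. Substituting $S=m^2-M+\Delta$ gives $(k-2)\Delta+2M\ge m(m-2+\frac1k)$.

In case 2, let $S_i$ be the sum of $\ell_v^2$ over the $i$-th part. Since $\ell_{vw}=0$ for distinct vertices of one part, $K\le S^2-\sum_iS_i^2\le\frac{k-1}kS^2$. Take $t=\frac{km}{(k-1)S}$ and use $\sum_v\ell_v^3\le S$. Then \eqref{eq:square} becomes $(k-1)\Delta\ge2S-2m-m^2$, and \eqref{eq:S} gives $(k-3)\Delta+2M\ge m(m-2)$.
\end{proof}

\begin{lem}[Cost of unequal speeds]\label{lem:speeds}
Inequality \eqref{eq:speeds} holds for every $e\in E$.
\end{lem}

\begin{proof}
Let $F\coloneqq\{f\in N(e)\mid\lambda_f>1\}$, and define $m$, $M$, and $\Delta$ as in Lemma \ref{lem:count}. Every hyperedge $f$ satisfies
\[
D_f+\sum_{g\in E}z_g(|f\cap g|-1)^+=\sum_{v\in f}\sum_{g\ni v}z_g\le k .
\]
Hence $\sum_{f\in F}z_fD_f\le km-\Delta$. Since $\eps h\le1$ and $M\le M_e$, Lemma \ref{lem:count} gives $\Delta\ge\eps m(m-m_0)-2\eps M_e$. Together with \eqref{eq:param}, this shows that
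\begin{align*}
r\sum_{f\in N(e)}z_f(\lambda_f-1)&=\sum_{f\in F}z_f(D_f-r+\eps r)\le(k-r+\eps r)m-\Delta\\
&\le\eps(2r-m_0)m-\eps m(m-m_0)+2\eps M_e\\
&=\eps(2rm-m^2)+2\eps M_e\le\eps r^2+2\eps M_e .
\end{align*}
Therefore $\sum_{f\in N(e)}z_f\lambda_f\le D_e+\eps r+\frac{2\eps}rM_e$. Finally, $D_e+\eps r\le r\lambda_e$ by the definition of $\lambda_e$.
\end{proof}

\begin{lem}[Gain from shared clocks]\label{lem:gain}
Inequality \eqref{eq:gain} holds for every $e\in\supp(x)$.
\end{lem}

\begin{proof}
On input $R(x)$, the numbers of copies of the hyperedges $f$ are independent Poisson variables with means $x_f$. So the copies, viewed as triples (hyperedge, color, label), form a Poisson process $\Pi$ on $E\times[q]\times[0,1]$ with density $x_f/q$. By \eqref{eq:marginal} and Lemma \ref{lem:poisson}(1), the left side of \eqref{eq:gain} is the average of
\[
\int_0^1\E\bigl[Q_u(a,\Pi\cup\{a\})\bigr]\,du
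\]
over the color and label of an additional copy $a$ of $e$. We fix $a$ and $u\in(0,1)$ and bound the integrand.

Let $Y(\Pi)\coloneqq\sum_G(|G\cap\mathcal N|-1)^+$, where the groups and $\mathcal N$ are taken in $\Pi\cup\{a\}$. All speeds are at least $1$, so $p_c\le\eu^{-u/\lambda_e}$ for $c\in\mathcal N$. The product \eqref{eq:Q} omits exactly $Y(\Pi)$ of the factors $p_c$, and thus
\[
Q_u(a,\Pi\cup\{a\})\ge\eu^{uY(\Pi)/\lambda_e}\prod_{c\in\mathcal N}p_c .
\]
Put $p_f\coloneqq1$ for $f\notin N(e)$, and let $\Pi'$ be a Poisson process with density $x_fp_f/q$. Lemma \ref{lem:poisson}(2), Jensen's inequality, and $1-p_f\le u\lambda_f/\lambda_e$ give
\begin{align}
\E\bigl[Q_u(a,\Pi\cup\{a\})\bigr]
&\ge\exp\Bigl(-\sum_{f\in N(e)}x_f(1-p_f)\Bigr)\,\E\bigl[\eu^{uY(\Pi')/\lambda_e}\bigr]\notag\\
&\ge\exp\Bigl(-\frac{bu}{\lambda_e}\sum_{f\in N(e)}z_f\lambda_f+\frac u{\lambda_e}\E[Y(\Pi')]\Bigr).\label{eq:tilt}
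\end{align}
It remains to show that $\E[Y(\Pi')]\ge b\kappa M_e\psi(u)$.

Fix a color $i$ other than that of $a$. Consider an ordered pair of copies in $\Pi'$ of color $i$, with disjoint hyperedges $f,g\in N(e)$ and respective labels $s<t$. Call the pair \emph{good} if no other copy of color $i$
\begin{itemize}
\item has its hyperedge in $N(e)\cup N(f)$ and its label below $s$, or
\item has its hyperedge in $N(g)$ and its label below $t$.
\end{itemize}
Both members of a good pair are safe. All good pairs of color $i$ have the same first member, namely the copy with the smallest label among the copies of color $i$ conflicting with $a$. So the group of safe copies of color $i$ contributes to $Y(\Pi')$ at least the number of these pairs.

Every neighborhood has $x$-value at most $bk\le q$. The excluded region therefore has intensity at most $2s+t$, and it is empty with probability at least $\eu^{-2s-t}$. Also $p_fp_g\ge\psi(u)$, because the ratio of any two speeds is at most $1+2\eps$. Applying Lemma \ref{lem:poisson}(1) to pairs and summing over the $q-1$ colors, we get
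\[
\E[Y(\Pi')]\ge(q-1)\sum_{\substack{f,g\in N(e)\\f\cap g=\emptyset}}\frac{x_fp_f}q\cdot\frac{x_gp_g}q\cdot I\ \ge\ \frac{q-1}{q^2}\,b^2M_e\psi(u)\,I,
\]
where
\[
I\coloneqq\int_0^1\!\!\int_0^t\eu^{-2s-t}\,ds\,dt=\frac{\gamma(1)-\gamma(3)}2>0.157 .
\]
This is the required bound, and \eqref{eq:tilt} completes the proof.
\end{proof}

\subsection{Upper bounds on the balancedness}\label{sec:upper}

The classical integrality gap instances, with every hyperedge replicated, match the first two bounds of Theorem \ref{thm:main}.

\begin{example}\label{exa:plane}
Suppose that a projective plane of order $k-1$ exists. Replace each of its $k^2-k+1$ lines by $n$ parallel hyperedges of value $\frac b{kn}$. Then $x\in bP(H)$ and $x(E)=b\rho$ with $\rho=k-1+\frac1k$.

For the $k$-partite version, first delete one point and the $k$ lines through it. The deleted lines partition the other points into $k$ parts. Each of the $(k-1)^2$ remaining lines meets every part once, and each point lies on $k-1$ of them. Replacing each remaining line by $n$ parallel hyperedges of value $\frac b{(k-1)n}$ gives $x\in bP(H)$ and $x(E)=b\rho$ with $\rho=k-1$.

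In both hypergraphs, a matching has at most one hyperedge. So every $(b,c)$-balanced CRS satisfies
\[
c\cdot b\rho\le\Pr[R(x)\ne\emptyset]\xrightarrow{n\to\infty}1-\eu^{-b\rho}.
\]
\end{example}

\begin{cor}
Let $k\ge22$, and suppose that a projective plane of order $k-1$ exists, for instance because $k-1$ is a prime power. Then no CRS, monotone or not, improves on case 1 or case 2 of Theorem \ref{thm:main}. The infimum of the correlation gap of $P(H)$ is $\gamma(k-1+\frac1k)$ over hypergraphs of rank at most $k$, and $\gamma(k-1)$ over $k$-partite hypergraphs.
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:main} with Example \ref{exa:plane}. For the correlation gap, take $b=1$ and unit weights in the example.
\end{proof}

\begin{rem*}
If parallel hyperedges are forbidden, the choice $n=1$ still shows that the two bounds are optimal up to a factor $1-\eu^{-b\rho}$.
\end{rem*}

A deterministic CRS $\phi$ is monotone exactly when $\phi(B)\cap A\subseteq\phi(A)$ for all $A\subseteq B$. By a \emph{mixture} we mean a scheme that draws such a $\phi$ at random, knowing $x$ but not the input set, and then applies it. The scheme of \cite{Sergeev}, implemented with its exponential clocks, is a mixture. The next theorem shows that it is the best one.

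\begin{thm}\label{thm:barrier}
For all $k\ge2$, $b\in(0,1]$, and $c>\gamma(bk)$, there is a $k$-partite hypergraph on which no mixture of deterministic monotone schemes is $(b,c)$-balanced.
\end{thm}

\begin{proof}
The vertices are the $kn^{k-1}$ axis-parallel lines of the grid $[n]^k$. Each of the $n^k$ grid points gives a hyperedge, consisting of the $k$ lines through it. Distinct hyperedges share at most one vertex. Let $x_e\coloneqq b/n$ for all $e$, and let $\theta\coloneqq1-b/n$.

Fix a deterministic monotone $\phi$. In each pair $\{e,f\}$ of intersecting hyperedges, choose a member outside $\phi(\{e,f\})$ and say that it \emph{loses} to the other. By monotonicity, a hyperedge is never selected in the presence of one to which it loses. For $v\in e$, let $d_{e,v}$ be the number of hyperedges through $v$ to which $e$ loses. The AM--GM inequality gives
\[
\Pr[e\in\phi(R(x))\mid e\in R(x)]\le\prod_{v\in e}\theta^{d_{e,v}}\le\frac1k\sum_{v\in e}\theta^{kd_{e,v}} .
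\]
For fixed $v$, any $j$ of the $n$ numbers $d_{e,v}$ sum to at least $\binom j2$, with equality for $j=n$. They are thus majorized by $(0,1,\dots,n-1)$, and convexity gives $\sum_{e\ni v}\theta^{kd_{e,v}}\le\sum_{j=0}^{n-1}\theta^{kj}$. The average over $e$ of the probability above is therefore at most
\[
\frac1n\sum_{j=0}^{n-1}\Bigl(1-\frac bn\Bigr)^{kj}\xrightarrow{n\to\infty}\gamma(bk).
\]
This bound is preserved when we average over $\phi$.
\end{proof}

\begin{rem*}
By case 3 of Theorem \ref{thm:main}, the value $\gamma(b(k-1+\frac1k))$ is attained for all $b\ge1200/k^2$ once $k\ge1200$. The order $k^{-2}$ of this threshold is best possible. In the grid hypergraph above, the probability that a sampled hyperedge lies in a component of $R(x)$ with exactly two hyperedges tends to $bk\,\eu^{-b(2k-1)}\ge bk(1-2bk)$. Every CRS discards at least half of these hyperedges, so no guarantee valid for all $n$ exceeds $1-\frac{bk}2+b^2k^2$. For $b<\frac1{4k^2}$, this is smaller than $1-\frac b2(k-1+\frac1k)\le\gamma(b(k-1+\frac1k))$.
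\end{rem*}

\section{Monotone contention resolution scheme for the natural LP relaxation of \texorpdfstring{$k$}{k}-CS-PIP}\label{sec:kcs}

Here we take the polyhedral viewpoint of \cite{BZ}: we prescribe monotone marginals and then realize them by a random feasible set. For distinct items $j,l$ and a set $R\subseteq[n]$, define
\[
w_{jl}\coloneqq\min\Bigl\{1,\sum_{i\colon a_{ij}>0}a_{il}\Bigr\},\qquad
L_j(R)\coloneqq\sum_{l\in R\setminus\{j\}}w_{jl}.
\]

\begin{thm}\label{thm:kcs}
The natural LP relaxation of $k$-CS-PIP has a polynomial-time monotone CRS with balancedness $\frac1{2k+2\ln k+1+o(1)}$ as $k\to\infty$.
\end{thm}

\begin{proof}
For $k\ge2$, let $B\coloneqq2k+1$, $\tau\coloneqq2\sqrt{k\ln k}$, and $c\coloneqq\frac1{B-\tau}\in(0,1]$. We use Algorithm \ref{alg:kcs}.

\begin{algorithm}[ht]
\caption{Monotone CRS for $k$-CS-PIP.}\label{alg:kcs}
\KwIn{A $k$-column sparse matrix $a$ and a set $R\subseteq[n]$.}
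\KwOut{A feasible subset of $R$.}
Set $y_j\coloneqq\min\bigl\{c,\ \bigl(2c-c^2(2L_j(R)+1)\bigr)^+\bigr\}$ for $j\in R$, and $y_j\coloneqq0$ otherwise\;
Return a random feasible set that contains each item $j$ with probability $y_j$\;
\end{algorithm}

Lemma \ref{lem:pack} below shows that step 2 can be carried out in polynomial time. The scheme is monotone because $L_j(R)$ can only grow with $R$.

To bound the balancedness, fix $x$ in the relaxation and an item $j\in\supp(x)$. The variable $L\coloneqq L_j(R(x))$ is independent of the event $j\in R(x)$, and
\[
\E[L]\le\sum_{i\colon a_{ij}>0}\sum_la_{il}x_l\le k .
\]
With $Z\coloneqq L-\E[L]$, we thus have $2L+1\le B+2Z$. If $j\in R(x)$, then
\[
\frac{y_j}{c^2}\ge2(B-\tau)-\max\{B-\tau,\,B+2Z\}=B-2\tau-2Z-2\Bigl(-Z-\frac\tau2\Bigr)^+ .
\]
Put $\eta\coloneqq\frac2{\eu\sqrt{\ln k}}$. Taking expectations and applying Lemma \ref{lem:tail} gives
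\[
\E[y_j\mid j\in R(x)]\ge\frac{B-2\tau-\eta}{(B-\tau)^2}.
\]
For large $k$ the right side is positive, and its reciprocal equals
\[
B+\frac{\tau^2+B\eta}{B-2\tau-\eta}=2k+1+2\ln k+o(1).\qedhere
\]
\end{proof}

The next proof uses Parekh's iterative packing \cite{Parekh}. The item to be packed last is found by averaging over pairs, as in the fractional local ratio method \cite{BHNSS}, here with multipliers adapted to $y$.

\begin{lem}\label{lem:pack}
The vector $y$ in Algorithm \ref{alg:kcs} is a convex combination of characteristic vectors of feasible subsets of $R$. Such a combination can be found in polynomial time.
\end{lem}

\begin{proof}
Let $\mu_j\coloneqq2c-y_j>0$. For $j,l\in\supp(y)$, we have
\[
\mu_jy_l+\mu_ly_j=2c^2-2(c-y_j)(c-y_l)\le2c^2,\qquad c^2(2L_j(R)+1)\le\mu_j .
\]
Hence every non-empty $J\subseteq\supp(y)$ satisfies
\begin{align*}
\sum_{j\in J}\mu_j\Bigl(y_j+\sum_{l\in J\setminus\{j\}}(w_{jl}+w_{lj})y_l\Bigr)
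&=\sum_{j\in J}\Bigl(\mu_jy_j+\sum_{l\in J\setminus\{j\}}w_{jl}(\mu_jy_l+\mu_ly_j)\Bigr)\\
&\le\sum_{j\in J}c^2(1+2L_j(R))\le\sum_{j\in J}\mu_j .
\end{align*}
So some $j\in J$ satisfies
\begin{equation}\label{eq:last}
\sum_{l\in J\setminus\{j\}}(w_{jl}+w_{lj})y_l\le1-y_j .
\end{equation}

We now construct, by induction on $|J|$, a random feasible subset of $J$ with marginals $y$ on $J$. The empty case is trivial. Otherwise, choose $j$ as in \eqref{eq:last}, and let $S$ be the random set constructed for $J\setminus\{j\}$.

Suppose that $S\cup\{j\}$ violates row $i$. Then $a_{ij}>0$, and some $l\in S$ has $a_{il}>0$. Every such $l$ satisfies $w_{jl}\ge a_{il}$ and $w_{lj}\ge a_{ij}$, so $\sum_{l\in S}(w_{jl}+w_{lj})>1$. By Markov's inequality and \eqref{eq:last}, the set $S\cup\{j\}$ is therefore feasible with probability at least $y_j$. We add $j$ on a part of this event of probability exactly $y_j$. This splits at most one set of the combination, so the final combination has at most $n+1$ sets.
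\end{proof}

\begin{rem*}
No CRS has balancedness above $\frac1{2k-1}$, by the following example from \cite{BKNS}. Index rows and items by $\mathbb Z_{2k-1}$ and fix a small $\xi>0$. Let $a_{ii}=1$, let $a_{ij}=\xi$ if $j-i\in\{1,\dots,k-1\}$, and let all other entries be zero. The point with all coordinates $1-k\xi$ lies in the relaxation, but no two items fit together. Thus the denominator in Theorem \ref{thm:kcs} is optimal up to an additive $O(\log k)$.
\end{rem*}

\section{Conclusion and outlook}

Section \ref{sec:hg} determines the best balancedness of a monotone CRS for hypergraphs of rank at most $k$, and for $k$-partite hypergraphs, when $k\ge22$ and a projective plane of order $k-1$ exists. For $3\le k\le21$ we prove only a strict improvement over $\gamma(k)$. The threshold $22$ comes from our estimates, and we do not expect it to be sharp. Some threshold is necessary, since for $k=2$ the monotone optimum for bipartite graphs is about $0.476$ \cite{BZ}, which is below both $\gamma(\frac32)$ and $\gamma(1)$. If there is no projective plane of order $k-1$, Theorem \ref{thm:main} still holds, but we do not claim that it is tight.

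For $k$-CS-PIP, we do not know whether the term $2\ln k$ in Theorem \ref{thm:kcs} can be removed while keeping monotonicity. That theorem concerns large $k$ and does not address the knapsack case $k=1$.

\appendix

\section{Technical statements used in Section \ref{sec:hg}}

\begin{lem}\label{lem:poisson}
Let $\Pi$ be a Poisson process on $E\times[q]\times[0,1]$ with finite non-atomic intensity measure $\nu$, and let $\Phi$ be non-negative and measurable.
\begin{enumerate}
\item For every $j\ge1$,
\[
\E\Bigl[\sum_{\substack{c_1,\dots,c_j\in\Pi\\\text{distinct}}}\Phi(c_1,\dots,c_j,\Pi)\Bigr]
=\int\E\bigl[\Phi(c_1,\dots,c_j,\Pi\cup\{c_1,\dots,c_j\})\bigr]\,d\nu^j .
\]
\item If $p$ is a measurable function with values in $[0,1]$, and $\Pi'$ is a Poisson process with intensity $p\,d\nu$, then
\[
\E\Bigl[\Phi(\Pi)\prod_{c\in\Pi}p(c)\Bigr]=\exp\Bigl(-\int(1-p)\,d\nu\Bigr)\,\E[\Phi(\Pi')].
\]
\end{enumerate}
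\end{lem}

\begin{proof}
Part 1 is the multivariate Mecke equation \cite[Chapter 4]{LP}. For part 2, keep each point $c$ of $\Pi$ independently with probability $p(c)$. The kept and the discarded points form independent Poisson processes with intensities $p\,d\nu$ and $(1-p)\,d\nu$ \cite[Chapter 5]{LP}. Both sides equal the expectation of $\Phi(\text{kept points})$ times the indicator that no point is discarded.
\end{proof}

\begin{lem}\label{lem:num}
The parameters in the proof of Theorem \ref{thm:main} satisfy \eqref{eq:num}.
\end{lem}

\begin{proof}
Let $\bar u$ be the mean of the distribution on $[0,1]$ with density proportional to $u\,\eu^{-bru}$. This is a Gamma distribution of mean $\frac2{br}$ conditioned to be at most $1$, so $\bar u\le\frac2{br}$. It is also the density $2u$ reweighted by a decreasing function, so $\bar u\le\frac23$. Since $\psi$ is convex, Jensen's inequality reduces \eqref{eq:num} to
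\[
\kappa r\psi(\bar u)=0.157\cdot\frac{bk(q-1)}{q^2}\cdot\frac rk\cdot\psi(\bar u)\ \ge\ 2\eps .
\]

In cases 1 and 2, we have $k\ge bk\ge22$, and thus $\eps\le\frac1{19}$, $\frac rk\ge\frac{21}{22}$, and $br\ge21$. Consequently, $\psi(\bar u)\ge(1-\frac{21}{19}\cdot\frac2{21})^2=(\frac{17}{19})^2$. Either $bk=q=22$, or $q\ge23$ and $bk>q-1$. Both alternatives give $\frac{bk(q-1)}{q^2}\ge(\frac{22}{23})^2$. Hence
\[
\kappa r\psi(\bar u)\ge0.157\Bigl(\frac{22}{23}\Bigr)^2\cdot\frac{21}{22}\cdot\Bigl(\frac{17}{19}\Bigr)^2>0.109>\frac2{19}\ge2\eps .
\]

In case 3, we have $\eps\le0.002$, so $\frac rk\ge\frac1{1.002}$ and $\psi(\bar u)\ge(1-1.004\cdot\frac23)^2\ge0.33^2$. The quantity $\frac{bk(q-1)}{q^2}$ equals $\frac{bk}4$ if $bk\le2$, and it is at least $(\frac{q-1}q)^2\ge\frac49$ otherwise. Hence
\[
\kappa r\psi(\bar u)\ge\frac{0.157\cdot0.33^2}{4\cdot1.002}\min\{1,bk\}>0.004\min\{1,bk\}\ge2\eps .\qedhere
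\]
\end{proof}

\section{Technical statement used in Section \ref{sec:kcs}}

\begin{lem}\label{lem:tail}
Let $k\ge2$, and let $L$ be a finite sum of independent random variables with values in $[0,1]$ such that $\E[L]\le k$. Then $Z\coloneqq L-\E[L]$ satisfies
\[
\E\Bigl[\bigl(-Z-\sqrt{k\ln k}\bigr)^+\Bigr]\le\frac1{\eu\sqrt{\ln k}} .
\]
\end{lem}

\begin{proof}
Let $s\coloneqq\sqrt{(\ln k)/k}$. Each summand $X$ satisfies $\eu^{-sX}\le1-sX+s^2X/2$, so $\E[\eu^{-sX}]\le\exp\bigl((-s+s^2/2)\E[X]\bigr)$. By independence, $\E[\eu^{-sZ}]\le\eu^{s^2k/2}=\sqrt k$. Since $t^+\le\frac{\eu^{st}}{\eu s}$ for all real $t$, and $s\sqrt{k\ln k}=\ln k$, the expectation in the lemma is at most
\[
\frac1{\eu s}\cdot\frac{\sqrt k}k=\frac1{\eu\sqrt{\ln k}} .\qedhere
\]
\end{proof}

\end{document}
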